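\documentclass[a4paper]{article}
\usepackage{geometry,amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{remk}[thm]{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bi}{{\boldsymbol{i}}}
\newcommand{\osc}{\operatorname{osc}}

\title{On a multivariate dependence measure that can be estimated\\ at the parametric rate in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

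\begin{abstract}
The copula-based measure $\zeta^1$ and the Azadkia--Chatterjee measure $T$ quantify the dependence of a random variable $Y$ on a $d$-dimensional vector $\bX$. Both are scale-invariant, characterize independence and complete dependence, and satisfy the information gain inequality. For fixed smoothness, however, the rate at which they can be estimated deteriorates with $d$. We prove that this is not a consequence of the listed properties. For every $\varepsilon>0$ we construct a measure that has all of them and is uniformly within $\varepsilon$ of $\zeta^1$ (or of $T$). Its rank-based estimator is strongly consistent for every copula, and $\sqrt n$-consistent and asymptotically normal in every dimension, uniformly on H\"older balls of any exponent and with no condition on the copula of $\bX$. Any prescribed modulus of regularity, however weak, can replace the H\"older condition. Conversely, without such a modulus no continuous measure with these properties admits any rate of convergence. We also obtain confidence intervals, an independence test with the parametric detection rate, and a conditional version of the measure.
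\end{abstract}

\section{Introduction}

Let $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent copies of a random vector $(\bX,Y)$ with $\bX=(X_1,\dots,X_d)$ and continuous distribution function. Griessenberger, Junker and Trutschnig \cite{GJT} ask how the dependence of $Y$ on $\bX$ should be quantified and how it can be estimated from the sample. They list five requirements for a measure $\delta$:
\begin{enumerate}
\item[(N)] All values of $\delta$ lie in $[0,1]$.
\item[(I)] The value $0$ is attained exactly when $\bX$ and $Y$ are independent.
\item[(C)] The value $1$ is attained exactly when $Y$ is almost surely a measurable function of $\bX$.
\item[(S)] Strictly monotone transformations of single coordinates leave $\delta$ unchanged.
\item[(IG)] The value $\delta((X_1,\dots,X_j),Y)$ is non-decreasing in $j$.
\end{enumerate}
Their measure $\zeta^1$, which extends \cite{Tru}, meets all five. So does the measure $T$ of Azadkia and Chatterjee \cite{AC}, which extends \cite{Cha,DSS}; see \cite{AF} for further examples. Both $\zeta^1$ and $T$ have estimators that are strongly consistent for every copula.

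Inference has turned out to be much harder. The nearest neighbour estimator of $T$ is asymptotically normal around its own mean \cite{LH}, but its bias is in general not negligible for $d\ge4$, even for smooth distributions \cite{ACH}. The bias correction in \cite{ACH} restores the rate $n^{-1/2}$ if $\bX$ has a density bounded away from zero and the conditional distribution functions have $\lfloor d/2\rfloor+1$ derivatives. Efficiency bounds for measures of this type are derived in \cite{DH}. For checkerboard estimators the rate $n^{-1/3}$ is known for $d=1$ and Lipschitz kernels \cite{AW}. Moreover, the test based on the nearest neighbour estimator does not reach the parametric detection rate \cite{SDH} (see also \cite{Bic}), and (I) and (C) together rule out weak continuity \cite{BD}.

It is therefore natural to ask whether slow convergence in high dimension is the price of the five requirements themselves. We show that it is not. Given $\varepsilon>0$ and $\zeta\in\{\zeta^1,T\}$, Theorem \ref{thm:main} provides one measure, defined in all dimensions, and one rank-based estimator with the following properties.
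\begin{itemize}
\item The measure fulfills (N), (I), (C), (S), (IG) and differs from $\zeta$ by at most $\varepsilon$ at every copula.
\item The estimator fulfills (N), (S), (IG) and is strongly consistent for every copula.
\item In every dimension the estimation error is an average of bounded i.i.d.\ variables, up to a remainder of smaller order than $n^{-1/2}$. This holds uniformly over all copulas whose checkerboard approximations converge at a prescribed, arbitrarily slow speed. One choice of speed covers all H\"older balls at once, with arbitrary and possibly singular copula of $\bX$.
\item The associated permutation test detects mixture alternatives at the rate $n^{-1/2}$.
\end{itemize}
To our knowledge, no measure fulfilling (I) and (C) was previously known to combine universal consistency with the parametric rate in all dimensions under fixed smoothness. Two converse results show that the regularity assumption is the right one. Without it, no continuous measure fulfilling (I) and (C) has a rate of convergence (Theorem \ref{thm:norate}). For closed models it holds exactly when $T$ can be estimated uniformly from ranks at all (Theorem \ref{thm:char}).

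The construction is as follows. Let $\zeta_k$ be the dependence value of a smoothed checkerboard with resolution $2^k$, so that $\zeta_k\to\zeta$. An average of the $\zeta_k$ with rapidly decreasing weights is easy to estimate but never reaches $1$. Instead, we fix $q\in(0,1)$ and take the smallest $\delta$ with
\begin{equation}\label{eq:intro}
\sum_{k\ge1}q^{k^2}\Big(\frac{1-\delta}{1-\zeta_k}\Big)^{k^2}\le\sum_{k\ge1}q^{k^2}.
\end{equation}
The left-hand side diverges if $q(1-\delta)>1-\zeta$. This keeps $\delta$ close to $\zeta$ and enforces (C), however rough the functional relation is. Under very little regularity, on the other hand, the solution lies strictly inside the region of convergence. Level $k$ then has an influence of order $e^{-\kappa k^2}$, which outweighs the cost $C^k$ of estimating $\zeta_k$ in any dimension. Implicit definitions of this kind are used to approximate the supremum norm by smooth norms, see Kuiper's norm in \cite{BF} and the analytic norms in \cite{DHR}; we borrow the device from there. Combining grids of all resolutions in one coefficient is familiar from \cite{Res}.

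Section 2 fixes the notation and Section 3 studies smoothed checkerboards. The measure is defined in Section 4 and its estimator is analyzed in Section 5. Section 6 contains the converse results. One technical proof is deferred to the Appendix.

\section{Notation and preliminaries}

We follow the notation of \cite{GJT}. Set $\I=[0,1]$ and $\rho=d+1$. Let $\mathcal C^\rho$ be the set of $\rho$-dimensional copulas, which is compact in the uniform metric $d_\infty$. For $A\in\mathcal C^\rho$ we write $\mu_A$ for its measure, $A^d$ for the marginal copula of the first $d$ coordinates, and $\bZ=(\bU,V)$ for a random vector with distribution function $A$. With $K_A$ the Markov kernel of $V$ given $\bU$, put $F_{\bu}(y)=K_A(\bu,[0,y])$. Lebesgue measure is $\lambda$, the norm of $L^p(\I)$ is $\|\cdot\|_p$, and vectors carry the maximum norm $|\cdot|$. Copulas for which $A^d$ is the product copula $\Pi_d$ are called \emph{linkages}. For two linkages
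\[
D_1(A,B)=\int_{\I}\int_{\I^d}|K_A(\bu,[0,y])-K_B(\bu,[0,y])|\,d\bu\,dy .
\]
The letter $C$ denotes constants larger than $1$ that may change from line to line. They never depend on $n$, on the resolution, or on the individual copula within the class under consideration.

Let $\bZ_1,\dots,\bZ_n$ be the unobserved probability integral transforms of the sample, and $R_{lj}$ the rank of $Z_{lj}$ among $Z_{1j},\dots,Z_{nj}$. The empirical multilinear copula $\hat A_n$ spreads mass $1/n$ uniformly on each cube $Q_l=\prod_j((R_{lj}-1)/n,R_{lj}/n]$. Put
\[
\Delta_n=d_\infty(\hat A_n,A)+\max_l\sup_{\boldsymbol z\in Q_l}|\boldsymbol z-\bZ_l| .
\]
If $H_n$ is the empirical distribution function of the $\bZ_l$, then $\Delta_n\le C(\sup|H_n-A|+1/n)$. Kiefer's inequality \cite{Kie} gives $\PP(\sqrt n\sup|H_n-A|>x)\le Ce^{-x^2}$ with $C$ depending only on $d$. Hence
\begin{equation}\label{eq:Delta}
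\E\Delta_n^4\le Cn^{-2}\qquad\text{for all }A\in\mathcal C^\rho .
\end{equation}

For $p\in[1,2]$ let $c_p=(p+1)(p+2)/2$, and for a random vector $W$ define
\[
\zeta^p(W,V)=c_p\int_{\I}\E\,|\PP(V\le y\mid W)-y|^p\,dy,\qquad \zeta^p(A)=\zeta^p(\bU,V).
\]
Then $\zeta^1$ is the measure of \cite{GJT}, and $\zeta^2=T$. Clearly $\zeta^p(W,V)=0$ exactly under independence. We have
\begin{equation}\label{eq:chi}
1-\zeta^p(W,V)=c_p\int_{\I}\E\,\chi_y\big(\PP(V\le y\mid W)\big)\,dy,\qquad \chi_y(t)\ge\min\{t(1-y),(1-t)y\},
\end{equation}
where $\chi_y(t)=t(1-y)^p+(1-t)y^p-|t-y|^p$. The inequality holds because $\chi_y$ is concave, vanishes at $0$ and $1$, and satisfies $\chi_y(y)\ge y(1-y)$. So $\zeta^p(W,V)\le1$, with equality exactly if $V$ is a function of $W$.

By Jensen's inequality, $\zeta^p(W',V)\le\zeta^p(W,V)$ whenever $W'$ and $V$ are conditionally independent given $W$. For $p>1$, strict convexity shows that this conditional independence is equivalent to $\zeta^p((W,W'),V)=\zeta^p(W,V)$. Finally, $3\le c_p\le 3p$ and $0\le t-t^p\le(p-1)/e$ on $\I$ yield
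\begin{equation}\label{eq:p1}
|\zeta^p-\zeta^1|\le2(p-1).
\end{equation}
Unless stated otherwise, $p\in(1,2]$ is fixed from now on.

\section{Smoothed checkerboards}

Let $h(x)=\cos^2(\pi x/2)$ for $|x|\le1$ and $h(x)=0$ otherwise. For fixed $k\ge1$ the functions
\[
h_\bi(\bu)=\prod_{j=1}^dh(2^ku_j-i_j),\qquad\bi\in\{0,\dots,2^k\}^d,
\]
sum to $1$ on $\I^d$. Both $\sqrt{h_\bi}$ and $\nabla h_\bi$ are Lipschitz with constant $C^k$. Let $\bJ_k$ be a random index with $\PP(\bJ_k=\bi\mid\bU,V)=h_\bi(\bU)$. Thus $2^{-k}\bJ_k$ arises by rounding each coordinate of $\bU$, independently and at random, to a neighbouring grid point. Define
\[
\zeta_k(A)=\zeta^p(\bJ_k,V),\qquad \osc_k(A)=\E\,\big\|F_{\bU}-\E(F_{\bU}\mid\bJ_k)\big\|_1 .
\]
The second quantity is the $D_1$-type error of the smoothed checkerboard; it does not depend on $p$. Writing $P_\bi=\E h_\bi(\bU)$ and $G_\bi(y)=\E[h_\bi(\bU)(\ind\{V\le y\}-y)]$, we have
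\begin{equation}\label{eq:zk}
\zeta_k(A)=c_p\sum_\bi\int_{\I}f(P_\bi,G_\bi(y))\,dy,\qquad f(a,b)=a\,|b/a|^p,\quad f(0,0)=0 .
\end{equation}
On the relevant cone $\{|b|\le a\}$ the function $f$ satisfies $|\partial_af|\le1$ and $|\partial_bf|\le2$.

\begin{lem}\label{lem:zk}
For all $A,B\in\mathcal C^\rho$ the following assertions hold.
\begin{enumerate}
\item $0\le\zeta^p(A)-\zeta_k(A)\le12\osc_k(A)$, and $\osc_k(A)\to0$ as $k\to\infty$.
\item $1-\zeta_k(A)\ge C^{-k}$.
\item $|\zeta_k(A)-\zeta_k(B)|\le C^kd_\infty(A,B)$. For linkages also $|\zeta_k(A)-\zeta_k(B)|\le12D_1(A,B)$.
\item $\zeta_k$ fulfills (S), is symmetric in $X_1,\dots,X_d$, and does not increase when coordinates of $\bX$ are deleted. It is unchanged when a vector independent of $(\bX,Y)$ is appended to $\bX$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The two inequalities follow from Jensen's inequality and from $pc_p\le12$. Let $\bU'$ be a conditionally independent copy of $\bU$ given $\bJ_k$. Then
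\begin{equation}\label{eq:copy}
\osc_k(A)\le\E\|F_{\bU}-F_{\bU'}\|_1,\qquad|\bU-\bU'|\le2^{1-k}.
\end{equation}
Both vectors have law $\mu_{A^d}$. Approximating $(\bu,y)\mapsto F_{\bu}(y)$ in $L^1(\mu_{A^d}\otimes\lambda)$ by continuous functions therefore shows $\osc_k(A)\to0$.

(2) Some index $\bi$ has $P:=P_\bi\ge3^{-kd}$. The function $y\mapsto\PP(V\le y\mid\bJ_k=\bi)$ is $1/P$-Lipschitz. It thus takes values in $[\frac13,\frac23]$ on a subinterval of $[\frac P3,1-\frac P3]$ of length at least $\frac P3$. Now \eqref{eq:chi} gives $1-\zeta_k(A)\ge P^3/9$.

(3) The superlevel sets of $h$ are intervals, so $h_\bi$ is an average of indicator functions of boxes. Passing from $A$ to $B$ therefore changes $P_\bi$ and $G_\bi(y)$ by at most $Cd_\infty(A,B)$. For linkages $P_\bi$ does not change, and the $L^1$-changes of the $G_\bi$ sum to at most $D_1(A,B)$. Both claims follow from \eqref{eq:zk}.

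(4) The family $(h_\bi)$ is invariant under permutations and reflections of coordinates, and $\zeta^p(W,1-V)=\zeta^p(W,V)$. Deleting coordinates of $\bX$ deletes coordinates of $\bJ_k$. Appending an independent vector appends coordinates that are independent of $(\bJ_k,V)$.
\end{proof}

Our only regularity assumption is a bound on the speed of the convergence in assertion (1).

\begin{defi}
Fix an arbitrary null sequence $\omega=(\omega_k)$ of non-negative numbers. For $L\ge1$ let
\[
\mathcal R_L^\rho=\{A\in\mathcal C^\rho:\ \osc_k(A)\le L\omega_k\text{ for all }k\ge1\}.
\]
\end{defi}

\begin{exam}\label{ex:holder}
Take $\omega_k=k^{-2}$. Suppose that for each $k$ there is a set $B_k$ with $\mu_{A^d}(B_k)\le Lk^{-2}$ such that $\|F_{\bu}-F_{\bu'}\|_1\le Lk^{-2}$ for all $\bu,\bu'\notin B_k$ with $|\bu-\bu'|\le2^{1-k}$. Then $A\in\mathcal R^\rho_{3L}$ by \eqref{eq:copy}. In particular, every H\"older ball
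\[
\{A\in\mathcal C^\rho:\ \|F_{\bu}-F_{\bu'}\|_1\le L'|\bu-\bu'|^\beta\text{ for all }\bu,\bu'\},\qquad 0<\beta\le1,
\]
lies in some $\mathcal R_L^\rho$. Since the univariate margins are uniform, the kernel may in addition jump across finitely many hyperplanes $u_j=c$, and its H\"older constant may blow up polynomially at the boundary. Nothing is assumed about $A^d$.
\end{exam}

Because of the smoothing, the following expansion holds for all copulas. It is proved in the Appendix.

\begin{lem}\label{lem:lin}
For every $A\in\mathcal C^\rho$ and $k\ge1$ there is a function $\psi_{k,A}$ on $\I^\rho$ with $\E\psi_{k,A}(\bZ)=0$ and $|\psi_{k,A}|\le C^k$ such that for all $n$
\[
\E\,\Big|\zeta_k(\hat A_n)-\zeta_k(A)-\frac1n\sum_{l=1}^n\psi_{k,A}(\bZ_l)\Big|\le C^k\,n^{-1/2-(p-1)/8}.
\]
\end{lem}

\section{A multivariate dependence measure $\delta$}

Fix $q\in(0,1)$ and weights $w_k>0$ with $\sum_kw_k=1$ and $w_k^{1/k^2}\to q$. The \emph{standard weights} are proportional to $q^{k^2}$. For a copula $A$ we abbreviate $r_k=1-\zeta_k(A)$ and $r=1-\zeta^p(A)$. By Lemma \ref{lem:zk}, $r_k\in(0,1]$, $r_k\ge r$ and $r_k\to r$.

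\begin{defi}
For $m\in\mathbb N\cup\{\infty\}$ let
\[
\Phi_m(s)=\sum_{k=1}^mw_k\big((s/r_k)^{k^2}-1\big),\qquad s_m=\sup\{s\ge0:\Phi_m(s)\le0\},\qquad\delta_m(A)=1-s_m .
\]
If $(\bX,Y)$ has copula $A$, we set $\delta(\bX,Y)=\delta(A)=\delta_\infty(A)$.
\end{defi}

For the standard weights this is \eqref{eq:intro}. For finite $m$, the number $s_m$ is the unique positive root of the increasing polynomial $\Phi_m$. Primes will mark the quantities belonging to a second copula, possibly of another dimension.

\begin{lem}\label{lem:s}
The following assertions hold for every copula and every $m\le\infty$.
\begin{enumerate}
\item $\Phi_m(s_m)\le0$ and $r\le s_m\le1$. Moreover, $s_m\le w_k^{-1/k^2}r_k$ for all $k\le m$.
\item If $r_k'\le ar_k$ for all $k\le m$, then $s_m'\le as_m$.
\item $s_\infty\le r/q$. If this inequality is strict, then $\Phi_\infty(s_\infty)=0$.
\item $s_m\to s_\infty$ as $m\to\infty$.
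\end{enumerate}
\end{lem}

\begin{proof}
The function $\Phi_m$ is left-continuous by monotone convergence and strictly increasing where it is finite. Also $\Phi_m(r)\le0<\Phi_m(s)$ for $s>1$. This gives the first two claims in (1), and $\Phi_m(s_m)\le0$ implies $w_k(s_m/r_k)^{k^2}\le1$. Assertion (2) follows from $\Phi'_m(as)\ge\Phi_m(s)$. Letting $k\to\infty$ in (1) gives $s_\infty\le r/q$. On $[0,r/q)$ the power series $\Phi_\infty$ converges and is therefore continuous, which proves (3). Finally, $\Phi_m(s)\to\Phi_\infty(s)$, and the limit is negative for $s<s_\infty$ and positive or infinite for $s>s_\infty$. This proves (4).
\end{proof}

\begin{thm}\label{thm:axioms}
The measure $\delta$ has the following properties.
\begin{enumerate}
\item It fulfills (N), (I), (C), (S), (IG), and all statements of Lemma \ref{lem:zk}(4).
\item $0\le\zeta^p(A)-\delta(A)\le1-q$ for every copula $A$.
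\item If $\delta((\bX,\bX'),Y)=\delta(\bX,Y)$, then $Y$ and $\bX'$ are conditionally independent given $\bX$.
\item $|\delta(A)-\delta(B)|\le(12/q)\,D_1(A,B)$ for all linkages $A,B$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:s}, $qs_\infty\le r\le s_\infty\le1$. This yields (N), (C) and assertion (2). Next, $s_\infty=1$ is equivalent to $\Phi_\infty(1)\le0$, hence to $r_k=1$ for all $k$, and hence to $r=1$. This is (I). The rest of (1) follows from Lemma \ref{lem:zk}(4) and Lemma \ref{lem:s}(2).

For (3) let primes refer to $((\bX,\bX'),Y)$ and suppose that conditional independence fails. Then $r'<r$ and $r_k'\le r_k$, with strict inequality for large $k$. If $s_\infty=r/q$, then $s'_\infty\le r'/q<s_\infty$. Otherwise $\Phi'_\infty(s_\infty)>\Phi_\infty(s_\infty)=0$, and again $s_\infty'<s_\infty$.

For (4) let primes refer to $B$ and put $t=12D_1(A,B)$, so that $r_k'\le r_k+t$. If $r>0$, then $r_k'\le(1+t/r)r_k$ and hence $s_\infty'\le s_\infty+t/q$. If $r=0$, then $s'_\infty\le r'/q\le t/q$. Exchanging $A$ and $B$ completes the proof.
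\end{proof}

Property (3) does not hold for $\zeta^1$, see \cite[Section 5]{GJT}. We now come to the key point: even if $\zeta_m$ converges very slowly, $\delta_m$ converges faster than any power of the mesh size $2^{-m}$. Call the weights \emph{adapted to} $\omega$ if
\[
\sum_{k\ge1}w_k\,q^{-k^2}(1+L\omega_k)^{-k^2}=\infty\qquad\text{for every }L>0 .
\]
The standard weights are adapted to $\omega_k=k^{-2}$. For an arbitrary null sequence, the weights proportional to $(q(1+\sqrt{\omega_k}))^{k^2}$ are adapted to $\omega$. Indeed, in both cases the terms of the series are bounded away from zero. For $k\le m\le\infty$ put
\[
t_{m,k}=w_k\Big(\frac{s_m}{r_k}\Big)^{k^2},\qquad \pi_{m,k}=\frac{k^2t_{m,k}}{\sum_{j\le m}j^2t_{m,j}},\qquad \ell_{m,k}=\frac{s_m}{r_k}\,\pi_{m,k}.
\]

\begin{prop}\label{prop:fast}
Let the weights be adapted to $\omega$, and let $L\ge1$ and $\eta>0$. There are $m_0$, $C$ and $\kappa>0$ such that for all $A\in\mathcal R_L^\rho$ with $\zeta^p(A)\le1-\eta$, all finite $m\ge m_0$ and all $k\le m$,
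\[
|\delta_m(A)-\delta(A)|\le Ce^{-\kappa m^2},\qquad|\ell_{m,k}-\ell_{\infty,k}|\le Ce^{-\kappa m^2},\qquad 0<\ell_{\infty,k}\le Ce^{-\kappa k^2}.
\]
\end{prop}

\begin{proof}
We have $r_k/r\le1+12L\omega_k/\eta$. By adaptedness there is an $m_0$, not depending on $A$, with
\[
\sum_{k\le m_0}w_k\Big(\frac{r}{qr_k}\Big)^{k^2}\ge2 .
\]
Let $m_0\le m\le\infty$ and $x=qs_m/r$. From $\Phi_m(s_m)\le0$ we get
\[
1\ge\sum_{k\le m_0}t_{m,k}=\sum_{k\le m_0}w_k\Big(\frac{r}{qr_k}\Big)^{k^2}x^{k^2}\ge2\min\{1,x^{m_0^2}\},
\]
so $x\le2^{-1/m_0^2}<1$. Now $t_{m,k}\le w_kq^{-k^2}x^{k^2}$ and $w_k^{1/k^2}\to q<1$. Hence there is a $\kappa>0$ with
\begin{equation}\label{eq:tail}
t_{m,k}+w_k\le Ce^{-2\kappa k^2}\qquad(k\le m).
\end{equation}
Moreover, $\Phi_\infty(s_\infty)=0$ by Lemma \ref{lem:s}(3). For finite $m$ we subtract $\Phi_m(s_m)=0$ and obtain
\[
\sum_{k\le m}(t_{\infty,k}-t_{m,k})=\sum_{k>m}(w_k-t_{\infty,k}).
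\]
All summands on the left have the sign of $s_\infty-s_m$. Therefore $\sum_{k\le m}|t_{\infty,k}-t_{m,k}|\le Ce^{-2\kappa m^2}$. The summand for $k=1$ is at least $w_1|s_\infty-s_m|$, which proves the first claim. Together with \eqref{eq:tail}, the same bound shows that the numerators and the denominators of $\pi_{m,k}$ and $\pi_{\infty,k}$ differ by at most $Ce^{-\kappa m^2}$. The denominators are at least $w_1$, and $r_k\ge\eta$, so the other two claims follow.
\end{proof}

\section{A $\sqrt n$-consistent estimator for $\delta(\bX,Y)$}

Fix positive integers $m_n$ with $m_n/\sqrt{\log n}\to\infty$ and $m_n/\log n\to0$, for instance $m_n=\lceil(\log n)^{2/3}\rceil$. Then $C^{m_n}=n^{o(1)}$ for every $C$, and $e^{-\kappa m_n^2}=O(1/n)$ for every $\kappa>0$. For $n\ge2$ define
\[
\hat\delta_n=\delta_{m_n}(\hat A_n).
\]
The sequence $m_n$ depends neither on the dimension nor on the smoothness. Hats will mark the quantities belonging to $\hat A_n$.

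\begin{thm}\label{thm:cons}
The estimator $\hat\delta_n$ fulfills (N), (S) and (IG). For every $A\in\mathcal C^\rho$ we have $\hat\delta_n\to\delta(A)$ with probability $1$.
\end{thm}

\begin{proof}
Forming $\hat A_n$ commutes with reflecting and deleting coordinates. So the first claim follows from Lemma \ref{lem:zk}(4) and Lemma \ref{lem:s}. By Lemma \ref{lem:s}(2) and Lemma \ref{lem:zk}(2),(3),
\[
|\hat s_m-s_m|\le|\log\hat s_m-\log s_m|\le\max_{k\le m}|\log\hat r_k-\log r_k|\le C^m\Delta_n .
\]
For $m=m_n$ the right-hand side tends to $0$ almost surely by \eqref{eq:Delta} and the Borel--Cantelli lemma. It remains to apply Lemma \ref{lem:s}(4).
\end{proof}

\begin{defi}
Put $\gamma=(p-1)/10$. An $\I$-valued estimator $\hat\theta_n$ of an $\I$-valued functional $\theta$ is \emph{uniformly asymptotically linear} (u.a.l.) on $\mathcal M\subseteq\mathcal C^\rho$ if there are a constant $B$ and functions $\psi_A$ with $\E\psi_A(\bZ)=0$ and $|\psi_A|\le B$ such that
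\[
\E\,\Big|\hat\theta_n-\theta(A)-\frac1n\sum_{l=1}^n\psi_A(\bZ_l)\Big|\le Bn^{-1/2-\gamma}\qquad\text{for all }A\in\mathcal M,\ n\ge2 .
\]
\end{defi}

In this case $\sup_{A\in\mathcal M}\E|\hat\theta_n-\theta(A)|\le2Bn^{-1/2}$, and $\sqrt n(\hat\theta_n-\theta(A))$ converges in distribution to $\mathcal N(0,\sigma_A^2)$ with $\sigma_A^2=\E\psi_A(\bZ)^2$.

\begin{thm}\label{thm:ual}
Let the weights be adapted to $\omega$. For all $d$, $L$ and $\eta>0$ the estimator $\hat\delta_n$ is u.a.l.\ on $\{A\in\mathcal R_L^\rho:\zeta^p(A)\le1-\eta\}$, with $\psi_A=\sum_{k\ge1}\ell_{\infty,k}\,\psi_{k,A}$.
\end{thm}

\begin{proof}
Write $m=m_n$ and regard $\log s_m$ as a function of $(\log r_k)_{k\le m}\in\mathbb R^m$. By the implicit function theorem it is smooth, and its gradient is the probability vector $(\pi_{m,k})_{k\le m}$. Along a direction of norm $1$, the derivative of $\log t_{m,k}$ is thus at most $2m^2$ in modulus, and that of $\log\pi_{m,k}$ at most $4m^2$. So the second directional derivatives of $\log s_m$ are bounded by $4m^2$. For $k\le m$, both $r_k$ and $\hat r_k$ lie in $[C^{-m},1]$, and $\partial s_m/\partial r_k=\ell_{m,k}\le C^m$. Taylor's formula and Lemma \ref{lem:zk}(3) give
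\[
\Big|\hat\delta_n-\delta_m(A)-\sum_{k\le m}\ell_{m,k}\big(\zeta_k(\hat A_n)-\zeta_k(A)\big)\Big|\le C^m\Delta_n^2 .
\]
Put $\psi^{(m)}_A=\sum_{k\le m}\ell_{m,k}\psi_{k,A}$. By Lemma \ref{lem:lin} and \eqref{eq:Delta},
\[
\E\,\Big|\hat\delta_n-\delta_m(A)-\frac1n\sum_{l=1}^n\psi_A^{(m)}(\bZ_l)\Big|\le C^m\,n^{-1/2-(p-1)/8}=O(n^{-1/2-\gamma})
\]
uniformly over all copulas. On the given class, Proposition \ref{prop:fast} yields $|\psi_A|\le\sum_kC^ke^{-\kappa k^2}<\infty$ and, once $m\ge m_0$,
\[
|\delta_m(A)-\delta(A)|+\sup|\psi_A^{(m)}-\psi_A|\le C^me^{-\kappa m^2}+\sum_{k>m}C^ke^{-\kappa k^2}=O(1/n).
\]
The finitely many remaining $n$ only affect the constant.
\end{proof}

\begin{remk}
Suppose that $A$ is as in Theorem \ref{thm:ual}, that $\bX$ and $Y$ are dependent, and that $\mu_{A^d}\otimes\lambda\ll\mu_A$, as is the case for a positive copula density. Then $\sigma_A>0$. Indeed, the formulas \eqref{eq:phi} and \eqref{eq:psi} below give $\int\psi_{k,A}\,d(\mu_{A^d}\otimes\lambda)=-p\,\zeta_k(A)$, so $\psi_A$ cannot vanish $\mu_A$-almost everywhere. Under independence $\psi_A=0$, and one uses the following test, which needs no regularity.
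\end{remk}

\begin{prop}\label{prop:test}
Consider the test of independence at level $\alpha\in(0,1)$ that permutes $Y_1,\dots,Y_n$ and rejects for large $\hat\delta_n$. Let $A_0,A_1\in\mathcal C^\rho$ satisfy $\delta(A_0)=0<\delta(A_1)$. If $a_n\in\I$ and $\sqrt n\,a_n\to\infty$, then the power against $(1-a_n)A_0+a_nA_1$ tends to $1$.
\end{prop}

\begin{proof}
Condition on the data and apply a uniform permutation $\sigma$. Then $\hat G_\bi(y)=\frac1n\sum_lx_l(b_{\sigma(l)}-y)$, where the numbers $x_l\in\I$ have mean $\hat P_\bi$ and the numbers $b_l\in\I$ have mean $y$. The variance formula for permutation statistics gives $\E_\sigma\hat G_\bi(y)^2\le\hat P_\bi/n$. Hence $\E_\sigma\hat\zeta_k\le C^kn^{-p/2}$ by \eqref{eq:zk}. In particular, with conditional probability tending to $1$ uniformly in the data, $\hat r_k\ge\sqrt q$ for all $k\le m_n$. On this event the defining equation yields
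\[
w_1\hat\delta_n\le\sum_{k\le m_n}w_k\big(\hat r_k^{-k^2}-1\big)\le\sum_{k\le m_n}w_k\,q^{-k^2/2}\,k^2\,\hat\zeta_k .
\]
The right-hand side has conditional mean at most $Cn^{-p/2}$. So for large $n$ the critical value is at most a constant multiple of $n^{-p/2}$.

Now consider the unpermuted statistic. Bernoulli's inequality gives $\sum_{k\le m_n}w_kk^2(\hat s_{m_n}/\hat r_k-1)\le0$. Thus $\hat s_{m_n}$ is at most the harmonic mean, and hence at most the arithmetic mean, of the $\hat r_k$ with weights $w_kk^2$. Choose $k$ and $\bi$ such that $g:=\|G_\bi\|_p>0$ under $A_1$. Since $G_\bi=0$ under $A_0$, there is a $c>0$ such that for large $n$
\[
\hat\delta_n\ge c\,\hat\zeta_k\ge c\,\|\hat G_\bi\|_p^p\ge c\,(a_ng-C\Delta_n)_+^p .
\]
By \eqref{eq:Delta}, $n^{p/2}\hat\delta_n\to\infty$ in probability.
\end{proof}

To remove the restriction $\zeta^p\le1-\eta$ we need two closure properties.

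\begin{lem}\label{lem:closure}
\begin{enumerate}
\item Let the components of $\hat{\boldsymbol\theta}_n$ be u.a.l.\ on $\mathcal M$. Let $g$ be $\I$-valued with $|\nabla g(x)|\le C$ and $|g(x')-g(x)-\nabla g(x)(x'-x)|\le C|x'-x|^2$ for all true values $x$ and all possible estimates $x'$. Then $g(\hat{\boldsymbol\theta}_n)$ is u.a.l.\ for $g(\boldsymbol\theta)$ on $\mathcal M$.
\item Let $\hat\theta_{j,n}$ be u.a.l.\ for $\theta_j$ on $\mathcal M_i$ for all $i,j\in\mathbb N$. Then there are $a_j>0$ with $\sum_ja_j=1$ such that $\sum_ja_j\hat\theta_{j,n}$ is u.a.l.\ for $\sum_ja_j\theta_j$ on every $\mathcal M_i$.
\end{enumerate}
\end{lem}

\begin{proof}
The remainder of a u.a.l.\ estimator is bounded by $1+B$. Hence $\E|\hat{\boldsymbol\theta}_n-\boldsymbol\theta|^2\le Cn^{-1/2-\gamma}$, which proves (1). For (2), let $B_{ij}$ be the constants and take $a_j$ proportional to $2^{-j}/(1+\max_{i\le j}B_{ij})$. Then $\sum_ja_jB_{ij}<\infty$ for every $i$.
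\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\zeta\in\{\zeta^1,T\}$, let $\varepsilon\in(0,1)$, and let $\omega$ be any null sequence. There are a measure $\delta^*$ and a rank-based estimator $\hat\delta^*_n$, both defined in all dimensions, with the following properties.
\begin{enumerate}
\item $\delta^*$ fulfills (N), (I), (C), (S), (IG) and is $D_1$-continuous on linkages. Moreover, $|\delta^*(A)-\zeta(A)|\le\varepsilon$ for every copula $A$.
\item $\hat\delta_n^*$ fulfills (N), (S), (IG) and is strongly consistent for every copula.
\item For every $d$ and $L$, the estimator $\hat\delta_n^*$ is u.a.l.\ on all of $\mathcal R_L^\rho$. In particular it is asymptotically normal there, and
\[
\sup_{A\in\mathcal R_L^\rho}\E\,|\hat\delta_n^*-\delta^*(A)|=O(n^{-1/2}).
\]
\item Proposition \ref{prop:test} holds for $\hat\delta_n^*$.
\end{enumerate}
\end{thm}

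\begin{proof}
Take $p=2$ if $\zeta=T$, and $p=1+\varepsilon/6$ if $\zeta=\zeta^1$. Take $q=1-\varepsilon/3$ and weights adapted to $\omega$. Let $\varepsilon_j=\varepsilon/(6j)$, and choose $C^2$-functions $g_j:\I\to\I$ with
\begin{equation}\label{eq:g}
g_j=0\text{ on }[0,\varepsilon_j],\qquad g_j'>0\text{ on }(\varepsilon_j,1],\qquad g_j(1)=1,\qquad|g_j(x)-x|\le\varepsilon/3 .
\end{equation}
We claim that $g_j(1-\hat\delta_n)$ is u.a.l.\ for $g_j(1-\delta)$ on $\mathcal R_L^\rho$. Put $b=\sup_kw_k^{-1/k^2}<\infty$ and $\eta=\varepsilon_j/(3b)$. On the part of the class where $r\ge\eta$, the claim follows from Theorem \ref{thm:ual} and Lemma \ref{lem:closure}(1). On the part where $r<\eta$, fix $k$ with $12L\omega_k\le\eta$, so that $r_k\le2\eta$. Lemma \ref{lem:s}(1) gives $1-\delta(A)\le\varepsilon_j$. Once $m_n\ge k$, it also gives $1-\hat\delta_n\le b\hat r_k\le\varepsilon_j$ unless $C^k\Delta_n>\eta$, an event of probability $O(n^{-2})$. Outside this event the estimator and its target both vanish, so the claim holds with $\psi_A=0$.

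Apply Lemma \ref{lem:closure}(2) to the classes $\mathcal R^\rho_L$ with $d,L\in\mathbb N$, and put $g=\sum_ja_jg_j$. This is an increasing homeomorphism of $\I$ with $|g(x)-x|\le\varepsilon/3$. Define
\[
\delta^*=1-g(1-\delta),\qquad\hat\delta_n^*=1-g(1-\hat\delta_n).
\]
Then (3) holds. Assertion (1) follows from Theorem \ref{thm:axioms} and \eqref{eq:p1}, and (2) from Theorem \ref{thm:cons}. The permutation test is unchanged, which gives (4).
\end{proof}

\begin{cor}
Form $b=\lceil\log n\rceil$ disjoint subsamples of size $n'=\lfloor n/b\rfloor$, let $\hat\delta^*_{(i)}$ be the estimate from the $i$-th of them, and put $\hat\sigma_n^2=\frac{n'}b\sum_i(\hat\delta^*_{(i)}-\hat\delta^*_n)^2$. Let $z$ be the standard normal quantile of order $1-\alpha/2$. For all $d$, $L$ and $\sigma_0>0$, the coverage probability of $\hat\delta_n^*\pm z\hat\sigma_n/\sqrt n$ tends to $1-\alpha$ uniformly on $\{A\in\mathcal R_L^\rho:\sigma_A\ge\sigma_0\}$.
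\end{cor}

\begin{proof}
Let $\xi_i$ be the sum of $\psi_A(\bZ_l)/\sqrt{n'}$ over the $i$-th subsample. Then
\[
\E\max_i\big|\sqrt{n'}(\hat\delta^*_{(i)}-\hat\delta_n^*)-\xi_i\big|\le bB(n')^{-\gamma}+2Bb^{-1/2}\to0 .
\]
The $\xi_i$ are i.i.d.\ and centered, with variance $\sigma_A^2$ and uniformly bounded fourth moments. So $\hat\sigma_n\to\sigma_A$ in probability, uniformly in $A$. The Berry--Esseen theorem completes the proof.
\end{proof}

The method also applies to the conditional coefficient of \cite{AC}. If $Y$ is not a function of $\bX$, it is given by
\[
T(Y,\bX'\mid\bX)=1-\frac{1-\zeta^2((\bX,\bX'),Y)}{1-\zeta^2(\bX,Y)} .
\]

\begin{thm}\label{thm:cond}
For every $\varepsilon\in(0,1)$ and every null sequence $\omega$ there is a scale-invariant coefficient $\tau(Y,\bX'\mid\bX)\in\I$, defined whenever $Y$ is not a function of $\bX$, with the following properties.
\begin{enumerate}
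\item $|\tau(Y,\bX'\mid\bX)-T(Y,\bX'\mid\bX)|\le\varepsilon$.
\item $\tau=0$ exactly if $Y$ and $\bX'$ are conditionally independent given $\bX$, and $\tau=1$ exactly if $Y$ is a function of $(\bX,\bX')$.
\item $\tau$ has a strongly consistent rank-based estimator. In all dimensions and for every $L$, it is u.a.l.\ on the class where the copulas of $(\bX,Y)$ and of $((\bX,\bX'),Y)$ both satisfy $\zeta^2\le1-1/L$ and $\osc_k\le L\omega_k$ for all $k$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\varepsilon_j$ and $g_j$ as in \eqref{eq:g}. Let $\delta^{(j)}$ be the measure of Section 4 with $p=2$, $q=1-\varepsilon_j$ and weights adapted to $\omega$. Put
\[
R=1-T(Y,\bX'\mid\bX),\qquad R_j=\frac{1-\delta^{(j)}((\bX,\bX'),Y)}{1-\delta^{(j)}(\bX,Y)}\in\I .
\]
Lemma \ref{lem:s} gives $(1-\varepsilon_j)R\le R_j\le R/(1-\varepsilon_j)$. Thus $|R_j-R|\le\varepsilon_j$, and $R_j=0$ exactly if $R=0$. It follows that $g_j(1-R_j)=0$ for all $j$ exactly if $R=1$. Hence $\tau=\sum_ja_jg_j(1-R_j)$ satisfies (1) and (2) for any positive $a_j$ with sum $1$.

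The plug-in estimator is strongly consistent by Theorem \ref{thm:cons} and dominated convergence. The map $(s',s)\mapsto g_j(1-s'/s)$ is bounded on $\{0<s'\le s\le1\}$ and has bounded first and second derivatives where $s\ge1/(2L)$. So Theorem \ref{thm:ual} and Lemma \ref{lem:closure} yield (3) for suitable $a_j$.
\end{proof}

\section{Sharpness of the assumptions}

The sequence $\omega$ may tend to zero as slowly as we like. We first show that it cannot be dispensed with, whichever continuous measure is chosen. The result concerns pointwise inference and so complements the uniform impossibility results of \cite{BD}. The proof is in the spirit of \cite{Dev,Don}.

\begin{thm}\label{thm:norate}
Let $\theta$ be a $D_1$-continuous functional on the linkages in $\mathcal C^\rho$ that fulfills (I) and (C). Let $I_n$ be intervals computed from the sample whose length tends to $0$ in probability under every linkage. Then there is a linkage $A$ with $\theta(A)\le\frac13$ and
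\[
\liminf_{n\to\infty}\PP_A(\theta(A)\in I_n)\le\tfrac12 .
\]
In particular, there is no estimator and no positive null sequence $(b_n)$ such that $\hat\theta_n-\theta(A)=O_{\PP}(b_n)$ for all linkages that are not completely dependent.
\end{thm}

\begin{proof}
Let $\bU$ be uniform on $\I^d$. The odd and the even binary digits of $U_1$ define independent uniform variables $W_1,W_2$. For a measurable $g:\I\to\I$ and $t\in\I$ put $V=W_1+g(W_2)\bmod1$ if $W_2\le t$, and let $V$ be an independent uniform variable otherwise. Given $W_2$, the variable $V$ is uniform, so this defines a linkage $A_{g,t}$. We have $\theta(A_{g,0})=0$ and $\theta(A_{g,1})=1$. Both the $D_1$-distance and the total variation distance of $A_{g,t}$ and $A_{g,t'}$ are at most $|t-t'|$.

Fix $g$, $t_0$ and an event $E$ determined by $n$ observations. Let $\tilde g$ equal $g$ on $[0,t_0]$, and on $(t_0,1]$ let it take independent uniform values on the intervals $((i-1)/M,i/M]$. Put $a=\PP_{A_{g,t_0}}(E)$ and $a_t=\PP_{A_{\tilde g,t}}(E)$ for $t\ge t_0$. If the $W_2$-values of a sample lie in different intervals, then after averaging over $\tilde g$ the responses have the same conditional law as under $A_{g,t_0}$. Applying this to samples of size $n$ and $2n$ gives
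\[
|\E a_t-a|\le n^2/M,\qquad|\E a_t^2-a^2|\le4n^2/M .
\]
Since $t\mapsto a_t$ is $n$-Lipschitz,
\begin{equation}\label{eq:hide}
\sup_{t_0\le t\le1}|a_t-a|\to0\quad\text{in probability as }M\to\infty .
\end{equation}

Suppose that the assertion is false, and let $0=\theta_1<\theta_2<\dots$ tend to $\frac13$. We construct $A_j=A_{g_j,t_j}$ with $\theta(A_j)=\theta_j$, starting from $t_1=0$. By assumption there is an $n_j\ge j$ such that $E_j=\{\sup I_{n_j}<\theta_{j+1}\}$ has probability above $\frac12$ under $A_j$. By induction the same is true of $E_1,\dots,E_{j-1}$. By \eqref{eq:hide} there is a function $g_{j+1}$, equal to $g_j$ on $[0,t_j]$, such that each of $E_1,\dots,E_j$ has probability above $\frac12$ under $A_{g_{j+1},t}$ for all $t\ge t_j$. The intermediate value theorem provides $t_{j+1}\in(t_j,1)$ with $\theta(A_{j+1})=\theta_{j+1}$.

Let $t=\lim t_j$, and let $g$ agree with $g_j$ on $[0,t_j]$ for every $j$. Then $A_j\to A:=A_{g,t}$ in $D_1$ and in total variation. Hence $\theta(A)=\frac13$ and $\PP_A(E_j)\ge\frac12$ for all $j$. On $E_j$ the interval $I_{n_j}$ misses $\frac13$, a contradiction. For the last assertion take $I_n=\hat\theta_n\pm\sqrt{b_n}$.
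\end{proof}

Next we identify the closed models to which Theorem \ref{thm:main} applies. They are exactly those on which $T$ can be estimated uniformly, however slowly.

\begin{thm}\label{thm:char}
For a $d_\infty$-closed set $\mathcal M\subseteq\mathcal C^\rho$ the following statements are equivalent.
\begin{enumerate}
\item Some rank-based estimator $T_n$ satisfies $\sup_{A\in\mathcal M}\E|T_n-T(A)|\to0$.
\item $\sup_{A\in\mathcal M}\osc_k(A)\to0$.
\item For every $\varepsilon>0$, some measure within $\varepsilon$ of $T$ fulfills (N), (I), (C), (S), (IG) and has a rank-based estimator whose maximal risk on $\mathcal M$ is $O(n^{-1/2})$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:main} gives (2)$\Rightarrow$(3). Letting $\varepsilon$ tend to $0$ slowly with $n$ gives (3)$\Rightarrow$(1).

Assume (1) and take $p=2$. A rank statistic is bounded, and continuous outside the null set of samples with ties. So $A\mapsto\E_AT_n$ is $d_\infty$-continuous, and the uniform limit $T$ is continuous on $\mathcal M$. If (2) fails, there are $k_j\to\infty$ and $A_j\to A$ in $\mathcal M$ with $\osc_{k_j}(A_j)\ge a>0$.

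For $k<k'$, apply the rounding of level $k$ to $2^{-k'}\bJ_{k'}$ instead of $\bU$. This changes each $P_\bi$ and $G_\bi(y)$ by at most $C^k2^{-k'}$, so Jensen's inequality gives $\zeta_{k'}\ge\zeta_k-C^k2^{-k'}$. Consequently,
\[
\liminf_j\zeta_{k_j}(A_j)\ge\sup_k\zeta_k(A)=T(A)=\lim_jT(A_j).
\]
This contradicts $T-\zeta_k=6\,\E\|F_{\bU}-\E(F_{\bU}\mid\bJ_k)\|_2^2\ge6\osc_k^2$.
\end{proof}

\begin{remk}\label{rem:eps}
Theorem \ref{thm:main} is false for $\varepsilon=0$. This follows from the classical testing bound for integral functionals (cf.\ \cite{BM}), which we recall. Let $b\ne0$ be $1$-Lipschitz on $\mathbb R^d$ and vanish outside $(0,1)^d$, with $|b|\le\frac12$ and $\int b=0$. For independent random signs $\sigma_\bi$ consider the linkage with density
\[
1+N^{-\beta}\operatorname{sgn}(\tfrac12-v)\sum_{\bi\in\{0,\dots,N-1\}^d}\sigma_\bi\,b(N\bu-\bi).
\]
It lies in the unit H\"older ball of Example \ref{ex:holder} and has $\zeta^p=cN^{-p\beta}$, for any $p\in[1,2]$. The $\chi^2$-divergence of the mixed sample distribution from that under $\Pi_\rho$ is at most $\exp(n^2N^{-4\beta-d}/32)-1$. With $N=\lceil n^{2/(4\beta+d)}\rceil$, Le Cam's lemma shows that every functional within $\varepsilon$ of $\zeta^p$ has minimax risk at least
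\[
c'n^{-2p\beta/(4\beta+d)}-\varepsilon .
\]
So on this ball $\zeta^1$ cannot be estimated at the rate $n^{-1/2}$, and neither can $T$ if $d>4\beta$. In these cases the constant in Theorem \ref{thm:main}(3) must grow as $\varepsilon\to0$, for any construction, at least like $\varepsilon^{1-(4\beta+d)/(4p\beta)}$, where $p=1$ for $\zeta^1$ and $p=2$ for $T$.
\end{remk}

\section{Concluding remarks}

The five requirements of \cite{GJT} lead to a dichotomy that does not involve the dimension. On the class of all copulas, no $D_1$-continuous measure fulfilling them has a rate of convergence. As soon as any modulus of regularity is prescribed, such a measure can be chosen arbitrarily close to $\zeta^1$ or $T$ and estimated at the parametric rate.

This comes at a cost. For $\delta$, invariance under arbitrary bijections of $\bX$ is guaranteed only up to the error $1-q$ of Theorem \ref{thm:axioms}(2). The same applies to the absence of information gain under conditional independence; the coefficient $\tau$ of Theorem \ref{thm:cond} characterizes that case exactly. Moreover, the constants depend on $d$, $\omega$ and $\varepsilon$, and Remark \ref{rem:eps} shows that they can be large. The results are asymptotic. The choice of $q$ and $m_n$ in small samples, and the extension to distributions with ties, remain to be studied.

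\appendix
\section{Additional proofs}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
By \eqref{eq:zk} it suffices to treat each of the at most $3^{kd}$ indices $\bi$ separately. The function $\psi_{k,A}$ is then $c_p$ times the sum of the functions $\psi$ constructed below. We drop the index $\bi$, so that $h$ now stands for $h_\bi$. Let $\varphi(x)=|x|^p$; its derivative is H\"older continuous with exponent $p-1$. If $P>0$, put $t(y)=G(y)/P\in[-1,1]$ and
\begin{equation}\label{eq:phi}
\phi(\bu,v)=h(\bu)\int_{\I}\Big[\varphi(t(y))+\varphi'(t(y))\big(\ind\{v\le y\}-y-t(y)\big)\Big]\,dy .
\end{equation}
If $P=0$, put $\phi=0$. Define the centered function
\begin{equation}\label{eq:psi}
\psi(\boldsymbol z)=\phi(\boldsymbol z)-\E\phi(\bZ)+\sum_{j=1}^\rho\E\big[\partial_j\phi(\bZ)\big(\ind\{z_j\le Z_j\}-Z_j\big)\big].
\end{equation}
Since $\sqrt h$ is $C^k$-Lipschitz, $|\phi|+|\nabla\phi|\le C^k\sqrt h$. Hence $|\psi|\le C^k$ and $\E\psi(\bZ)^2\le C^kP$. We have to bound the expectation of
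\[
\mathcal E=\Big|\int_{\I}\big[f(\hat P,\hat G(y))-f(P,G(y))\big]\,dy-\frac1n\sum_{l=1}^n\psi(\bZ_l)\Big| .
\]

\emph{Case 1: $P\le n^{-1/4}$.} Let $\tilde P$ and $\tilde G(y)$ be the sample means corresponding to $P$ and $G(y)$, computed from $\bZ_1,\dots,\bZ_n$. They are unbiased, with variance at most $P/n$. For $(\bu,v)\in Q_l$ we have $|v-V_l|\le\Delta_n$ and
\[
|h(\bu)-h(\bU_l)|\le C^k\big(\Delta_n\sqrt{h(\bU_l)}+\Delta_n^2\big).
\]
Averaging gives $|\hat P-\tilde P|+\|\hat G-\tilde G\|_1\le C^k(\Delta_n\tilde P^{1/2}+\Delta_n^2)$. The Lipschitz continuity of $f$, the Cauchy--Schwarz inequality, \eqref{eq:Delta} and the bound on $\E\psi(\bZ)^2$ now yield
\[
\E\mathcal E\le C^k\big(\sqrt{P/n}+1/n\big)\le C^kn^{-5/8}.
\]

\emph{Case 2: $P>n^{-1/4}$.} We have $\E\phi(\bZ)=\int_{\I}f(P,G(y))\,dy$. If $\hat P>0$, put $\hat t=\hat G/\hat P$. As in the proof of Lemma \ref{lem:zk}(3),
\[
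\max\{P,\hat P\}\,|\hat t-t|\le|\hat G-G|+|\hat P-P|\le C\Delta_n .
\]
Therefore
\[
\Big|\int_{\I}f(\hat P,\hat G)\,dy-\int\phi\,d\mu_{\hat A_n}\Big|
=\hat P\int_{\I}\big[\varphi(\hat t)-\varphi(t)-\varphi'(t)(\hat t-t)\big]\,dy\le C\Delta_n^pP^{1-p}.
\]
If $\hat P=0$, the left-hand side vanishes.

It remains to expand the linear rank statistic $\int\phi\,d\mu_{\hat A_n}$, which we do in the classical way (cf.\ \cite{RSZ}). Since $G$ is $1$-Lipschitz, $\nabla\phi$ is H\"older continuous with exponent $p-1$ and constant $C^kP^{1-p}$. Taylor's formula around the points $\bZ_l$ shows that $\int\phi\,d\mu_{\hat A_n}$ equals
\[
\frac1n\sum_{l}\phi(\bZ_l)+\frac1{n^2}\sum_{l,l'}\sum_{j=1}^\rho\partial_j\phi(\bZ_l)\big(\ind\{Z_{l'j}\le Z_{lj}\}-Z_{lj}\big)
\]
up to an error of at most $C^k(\Delta_n^pP^{1-p}+1/n)$. The second term is a $V$-statistic whose kernel is bounded by $C^k$ and, for $l\ne l'$, has mean zero given $\bZ_l$. Its H\'ajek projection is the sample mean of the last term in \eqref{eq:psi}. Its diagonal and its degenerate part have $L^2$-norm at most $C^k/n$. Altogether,
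\[
\E\mathcal E\le C^k\big(n^{-p/2}P^{1-p}+1/n\big)\le C^kn^{-1/2-(p-1)/4}.
\]
In both cases $\E\mathcal E\le C^kn^{-1/2-(p-1)/8}$.
\end{proof}

\end{document}
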